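# Strongly semismooth mappings are countably piecewise smooth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized Newton methods attain order $\rho$ on functions that are second order C-differentiable with degree $\rho$. For $\rho=2$ these are the functions with a strongly semismooth gradient. We describe the structure of such functions when $1<\rho\le2$ and the property holds at every point of an open subset of $\mathbb R^n$. No definability is assumed. Each of them is a selection of countably many $C^{2,\rho-1}$ functions and is locally $C^{2,\rho-1}$ on a dense open set. The same holds for mappings, with one derivative less. We also characterize the singularities in all dimensions simultaneously. In particular, a set is the nondifferentiability set of a strongly semismooth mapping if and only if it is both $F_\sigma$ and $G_\delta$ and is covered by countably many $C^{1,1}$ hypersurfaces. Every such set arises from the gradient of a uniformly convex function. Countable piecewise smoothness fails under ordinary semismoothness.

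*AMS classification:* 49J52; 90C30; 26B05

*Keywords:* Second order C-differentiable; Strong semismoothness; Generalized Newton method; Piecewise smooth function; Singular set

## 1. Introduction

Let $f$ have a locally Lipschitz gradient $g$. An inexact generalized Newton method for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

takes a matrix $V_k$ in place of the Hessian and computes

$$V_ks_k=-g(x_k)+r_k,\qquad x_{k+1}=x_k+s_k, \tag{2}$$

where $r_k$ is a small residual. Qi and Sun [16] analyzed the exact iteration under semismoothness. To widen its scope, Qi [15] introduced C-differential operators, and Pu and Zhang [14] introduced the following graded, second order version.

**Definition 1.1.** Let $D\subset\mathbb R^n$ be open and $\rho>1$. Let $T$ be an upper semicontinuous operator on $D$ whose values are nonempty compact sets of $m\times n$ matrices. A mapping $F:D\to\mathbb R^m$ is *C-differentiable in $D$ with operator $T$ and degree $\rho$* if for each $x\in D$ there are $C,\delta>0$ such that

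$$\|F(y)-F(x)-V(y-x)\|\le C\|y-x\|^\rho\quad\text{for } \|y-x\|<\delta,\ V\in T(y). \tag{3}$$

A differentiable function is *second order C-differentiable with degree $\rho$* if its gradient has this property.

The constants $C$ and $\delta$ may depend on $x$ in an arbitrary way. Under uniform convexity and a suitable bound on $r_k$, method (2) converges with order $\rho$ on such functions [14, Theorem 4.6]. The case $\rho=2$ is the usual setting for quadratic convergence.

How large is this class? Pu and Zhang asked whether C-differentiability, together with directional differentiability, implies semismoothness. On open sets the answer is yes, by results of Gfrerer and Outrata [7] that continue work of Norkin [12]. They show that a C-differential operator coincides almost everywhere with the Jacobian, and that the mapping is strictly differentiable almost everywhere. This is the strongest general regularity result we know for the class. It gives no open set of smoothness and no description of the exceptional set.

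Much more is known under additional hypotheses. Locally Lipschitz semialgebraic mappings are semismooth [1], and their semialgebraic generalized derivatives are described by finite stratifications [4,10]. The singular sets of convex functions were described by Zajíček [19] and Pavlica [13], and those of semiconvex functions by Duda and Zajíček [6]. Mappings satisfying (3) need not be definable, and their components need not be semiconvex.

We show that (3) by itself forces a smooth structure. Throughout, $1<\rho\le2$, $\alpha=\rho-1$, and (3) is required at every point of $D$. The main results are these.

1. The set $D$ is covered by countably many compact sets, on each of which $F$ coincides with a $C^{1,\alpha}$ mapping. Moreover, $F$ is locally $C^{1,\alpha}$ on a dense open set. If $F=\nabla f$, the same holds for $f$ with $C^{2,\alpha}$ (Theorem 3.3).
2. The directions along which $F'(x;\cdot)$ is linear form the tangent spaces of a countable system of compact subsets of $C^{1,\alpha}$ manifolds. Conversely, every such system comes from the gradient of a uniformly convex function of degree $\rho$ (Theorem 4.3). This determines the possible singular sets exactly (Corollary 4.4).

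These results are a countable converse to the theorem that tame functions are semismooth. They also limit the scope of method (2). If a locally bounded choice of matrices gives order $\rho$ at every stationary point of every linear perturbation of $f$, then $f$ is countably piecewise $C^{2,\alpha}$ (Theorem 5.1).

Splitting a domain into closed sets on which a pointwise estimate is uniform, and then applying Whitney's extension theorem, is a classical device (see [17, Chapters VI and VIII]). The difficulty here is that the matrices in (3) are discontinuous, and $F$ may be nondifferentiable at every point of such a closed set. The new step is Lemma 3.1, which shows that the whole nonlinear map $F'(x;\cdot)$ depends Hölder continuously on $x$ along these sets. Its averages then supply the Whitney data for both the smooth pieces and the manifolds.

Section 2 collects basic properties. Section 3 proves piecewise smoothness, and Section 4 characterizes the singularities. Section 5 gives consequences for Newton methods and for convex problems.

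## 2. C-differentiable mappings of degree $\rho$

Norms are Euclidean, $B(x,\delta)$ is an open ball, and $\partial F$ is Clarke's generalized Jacobian [3]. The class $C^{r,\alpha}$ consists of $C^r$ mappings with $\alpha$-Hölder derivatives of order $r$. A $C^{1,\alpha}$ submanifold is locally the zero set of a $C^{1,\alpha}$ submersion.

We use Whitney's theorem in the following form [17, Chapter VI, Section 2.3]. It applies componentwise to mappings.

**Theorem 2.1.** *Let $E\subset\mathbb R^n$ be compact and $r\in\{1,2\}$. Let $P_x$, $x\in E$, be polynomials of degree at most $r$ such that*

$$\|\nabla^l(P_x-P_{x'})(x')\|\le C\|x-x'\|^{r+\alpha-l}\qquad(x,x'\in E,\ 0\le l\le r).$$

*Then some $u\in C^{r,\alpha}(\mathbb R^n)$ has Taylor polynomial $P_x$ at every $x\in E$. It can be chosen $C^\infty$ off $E$, with $\|\nabla^{r+1}u(y)\|\le C'\operatorname{dist}(y,E)^{\alpha-1}$ there.*

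The next two statements are essentially known [7,14,16]. We prove them in the form that we need.

**Lemma 2.2.** *Let $G$ be Lipschitz on $B(x,\delta)$, and suppose that*

$$\|G(y)-G(x)-\nabla G(y)(y-x)\|\le C\|y-x\|^\rho \tag{4}$$

*for almost every $y$ in this ball. Then $G$ is directionally differentiable at $x$, and*

$$\|G(x+h)-G(x)-G'(x;h)\|\le (C/\alpha)\|h\|^\rho\qquad(\|h\|<\delta). \tag{5}$$

*Moreover, (4) holds at every $y\in B(x,\delta)$ with any $V\in\partial G(y)$ in place of $\nabla G(y)$.*

**Proof.** For a unit vector $e$, put $p_e(t)=(G(x+te)-G(x))/t$. By Fubini's theorem and (4), for almost every $e$ we have $\|p_e'(t)\|\le Ct^{\alpha-1}$ for almost every $t$. Hence

$$\|p_e(t)-p_e(s)\|\le (C/\alpha)(t^\alpha-s^\alpha)\qquad(0<s<t<\delta).$$

By continuity this holds for every $e$. Letting $s\downarrow0$ gives (5). Dividing by $t-s$ and letting $s\uparrow t$ gives (4) at every point of differentiability. The last assertion follows by taking limits and convex combinations. □

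Let $F$ be as in Definition 1.1. Then $T$ is locally bounded and $F$ is locally Lipschitz [14, Proposition 2.4]. For $j=1,2,\dots$, let $A_j$ be the set of points $x$ such that $\|x\|\le j$, $B(x,1/j)\subset D$, and

$$\|V\|\le j,\qquad \|F(y)-F(x)-V(y-x)\|\le j\|y-x\|^\rho \tag{6}$$

for all $y\in B(x,1/j)$ and $V\in T(y)$.

The matrix in (6) is attached to $y$ and not to $x$. Continuity of $F$ therefore shows that $A_j$ is compact. Also $D=\bigcup_jA_j$. We call a compact subset of $A_j$ with diameter at most $1/(4j)$ a *patch*. Countably many patches cover $D$.

**Proposition 2.3.** *If $F$ is C-differentiable in $D$ with operator $T$ and degree $\rho$, then $T(y)=\{\nabla F(y)\}$ almost everywhere. Furthermore, $F$ is directionally differentiable, and $\partial F$ is also an operator of degree $\rho$ for $F$.*

**Proof.** Almost every $y\in D$ is a point of differentiability of $F$ and a density point of some $A_j$. For such $y$ and $V\in T(y)$, (6) gives

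$$(V-\nabla F(y))(x-y)=o(\|x-y\|)\quad\text{as }x\to y\text{ in }A_j.$$

Every unit vector is a limit of directions $(x-y)/\|x-y\|$ with $x\in A_j$, so $V=\nabla F(y)$. Now apply Lemma 2.2. □

In particular, degree $2$ in $D$ is the same as strong semismoothness at every point of $D$.

**Definition 2.4.** Let $F$ be locally Lipschitz and directionally differentiable at $x$. Put $H_x=F'(x;\cdot)$ and

$$L_F(x)=\{v:\ H_x(h+tv)=H_x(h)+tH_x(v)\ \text{ for all }h\in\mathbb R^n,\ t\in\mathbb R\}.$$

This is a subspace, and it equals $\mathbb R^n$ exactly when $F$ is differentiable at $x$. For example, $\dim L_F(x)=n-1$ on a simple crease, and $\dim L_F(x)=0$ at the vertex of the Euclidean norm.

## 3. Piecewise smoothness

In this section $F$ is C-differentiable in $D$ with operator $T$ and degree $\rho$.

**Lemma 3.1.** *Let $A\subset A_j$ be a patch, let $x,x'\in A$ be distinct, and put $d=x'-x$. Then*

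$$\|F(x')-F(x)-Vd\|\le13j\|d\|^\rho\qquad(\|y-x\|\le2\|d\|,\ V\in T(y)), \tag{7}$$

$$\|F(z+td)-F(z)-t(F(x')-F(x))\|\le13jt\|d\|^\rho\qquad(\|z-x\|\le\|d\|,\ 0\le t\le1), \tag{8}$$

$$\|H_{x'}(h)-H_x(h)\|\le(13+2/\alpha)\,j\,\|d\|^\alpha\|h\|\qquad(h\in\mathbb R^n). \tag{9}$$

**Proof.** If $\|y-x\|\le2\|d\|$, then $\|y-x'\|\le3\|d\|<1/j$. So (6) holds with either of the centres $x$ and $x'$, and with the same $y$ and $V$. Subtracting the two expressions cancels $F(y)$ and $Vy$. This gives (7), since $2^\rho+3^\rho\le13$.

For almost every $z$, Proposition 2.3 gives $T(z+\tau d)=\{\nabla F(z+\tau d)\}$ for almost every $\tau\in[0,1]$. Integrating (7) over $0\le\tau\le t$ proves (8) for those $z$. Continuity gives it for all $z$.

Finally, take $t=1$ and $z=x+h$ in (8), where $\|h\|=\|d\|$. We obtain

$$\|[F(x'+h)-F(x')]-[F(x+h)-F(x)]\|\le13j\|d\|^\rho.$$

By (5), the two brackets differ from $H_{x'}(h)$ and $H_x(h)$, respectively, by at most $(j/\alpha)\|d\|^\rho$. This proves (9) when $\|h\|=\|d\|$, and positive homogeneity gives the general case. □

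For a smooth probability density $\psi$ with compact support, define

$$W_\psi(x)=\int\nabla H_x(h)\,\psi(h)\,dh=-\int H_x(h)\nabla\psi(h)^{\mathrm T}\,dh. \tag{10}$$

Fix one such density, and write $W(x)$ for the corresponding matrix.

**Lemma 3.2.** *The matrices (10) have the following properties.*

(i) *$W_\psi(x)\in\operatorname{co}T(x)$. If $F$ is a gradient, then $W_\psi(x)$ is symmetric.*

(ii) *On each patch $A\subset A_j$, the mapping $W_\psi$ is $\alpha$-Hölder, and*

$$\|F(x')-F(x)-W_\psi(x)(x'-x)\|\le j\|x'-x\|^\rho\qquad(x,x'\in A). \tag{11}$$

(iii) *$L_F(x)=\bigcap_\psi\ker(W_\psi(x)-W(x))$, and $W(x)v=F'(x;v)$ for $v\in L_F(x)$.*

**Proof.** The quotients $(F(x+rh)-F(x))/r$ converge to $H_x(h)$ locally uniformly in $h$. Integration by parts therefore gives

$$W_\psi(x)=\lim_{r\downarrow0}\int\nabla F(x+rh)\,\psi(h)\,dh.$$

Proposition 2.3 and upper semicontinuity put this limit in $\operatorname{co}T(x)$. If $F$ is a gradient, then $\nabla F$ is symmetric almost everywhere. This proves (i).

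The Hölder property follows from (9) and the last expression in (10). Estimate (6), with centre $x'$ and $y=x$, holds for all $V\in\operatorname{co}T(x)$. By (i) it gives (11).

If $v\in L_F(x)$, then $\nabla H_x(h)v=H_x(v)$ almost everywhere, so $W_\psi(x)v=H_x(v)$ for every $\psi$. Conversely, suppose that $W_\psi(x)v=c$ for every $\psi$. Then $\nabla H_x(h)v=c$ almost everywhere. Integration along almost every line, followed by continuity, gives $H_x(h+tv)=H_x(h)+tc$ for all $h$ and $t$. Taking $h=0$ and $t=1$ shows that $c=H_x(v)$. Thus $v\in L_F(x)$. □

**Theorem 3.3.** *Let $F$ be C-differentiable in $D$ with operator $T$ and degree $\rho=1+\alpha\in(1,2]$. Then $D$ is the union of countably many compact sets $A$ with the following properties.*

(i) *There is $F_A\in C^{1,\alpha}(\mathbb R^n;\mathbb R^m)$ such that*

$$F_A(x)=F(x),\qquad\nabla F_A(x)\in\operatorname{co}T(x)\qquad(x\in A).$$

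(ii) *If $F=\nabla f$, there is $f_A\in C^{2,\alpha}(\mathbb R^n)$ such that*

$$f_A(x)=f(x),\qquad\nabla f_A(x)=\nabla f(x),\qquad\nabla^2f_A(x)\in\operatorname{co}T(x)\qquad(x\in A).$$

*Moreover, $F$ is locally $C^{1,\alpha}$ on a dense open subset of $D$. In case (ii), $f$ is locally $C^{2,\alpha}$ on that subset.*

**Proof.** Cover $D$ by countably many patches, and let $A\subset A_j$ be one of them. By Lemma 3.2(ii), the polynomials $F(x)+W(x)(y-x)$, $x\in A$, satisfy the hypothesis of Theorem 2.1 with $r=1$. This proves (i).

For (ii), write $g=F$ and put

$$P_x(y)=f(x)+g(x)^{\mathrm T}(y-x)+\tfrac12(y-x)^{\mathrm T}W(x)(y-x).$$

Let $x,x'\in A$ and $d=x'-x$. Since $W(x)$ is symmetric, Lemma 3.2(ii) gives Whitney's conditions for $l=1$ and $l=2$.

The condition for $l=0$ requires information on the segment from $x$ to $x'$, which may leave $A$. Combining (8), for $z=x$, with (11) gives

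$$\|g(x+td)-g(x)-tW(x)d\|\le14jt\|d\|^\rho\qquad(0\le t\le1).$$

Take the inner product with $d$ and integrate in $t$. The result is

$$|f(x')-P_x(x')|\le7j\|d\|^{2+\alpha}.$$

Theorem 2.1 with $r=2$ now proves (ii).

By Baire's theorem, the interiors of the chosen patches have a dense union in $D$. On each interior $F=F_A$, and in case (ii) $f=f_A$. □

**Remark 1.** Baire's theorem also applies to every nonempty relatively closed $Z\subset D$. Thus, on a dense relatively open part of $Z$, the mapping $F$ locally agrees along $Z$ with a single $C^{1,\alpha}$ mapping.

**Remark 2.** Degree greater than one is essential. Let $\{a_i\}$ enumerate the rationals, and set

$$g(x)=x+\sum_i2^{-i}\big(\max\{x,a_i\}-\max\{0,a_i\}\big). \tag{12}$$

This function is convex, hence semismooth [11], and it is the derivative of a uniformly convex function. It is nondifferentiable at every rational. By Baire's theorem, it is not a selection of countably many $C^1$ functions.

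The exponent in Theorem 3.3 cannot be improved, because every $C^{1,\alpha}$ mapping has degree $1+\alpha$.

## 4. The singularities and their characterization

**Definition 4.1.** A family of subspaces $L(x)\subset\mathbb R^n$, $x\in D$, is *$\alpha$-stratified* if $D$ is the union of countably many compact sets $E_i$ with the following property. Each $E_i$ lies in a $C^{1,\alpha}$ submanifold $\Gamma_i$, of some dimension $k_i\in\{0,\dots,n\}$, whose tangent space at every $x\in E_i$ is $L(x)$.

We first construct a function with one prescribed singular piece.

**Lemma 4.2.** *Let $E$ be nonempty and compact, and let $l\ge1$. Suppose that $\Phi\in C^{1,\alpha}(\mathbb R^n;\mathbb R^l)$ vanishes on $E$ and that $\nabla\Phi$ has rank $l$ on $E$. Then there is a function $u$ with locally Lipschitz gradient such that $u$ is $C^\infty$ off $E$, and $u$ and $\nabla u$ vanish on $E$. In addition, for every $x\in E$,*

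$$\nabla^2u(y)(y-x)-\nabla u(y)=O(\|y-x\|^\rho)\quad(y\to x,\ y\notin E), \tag{13}$$

*and $L_{\nabla u}(x)=\ker\nabla\Phi(x)$.*

**Proof.** Replace $\Phi$ by the extension, given by Theorem 2.1, of its first order Taylor polynomials on $E$. Choose a nonnegative $C^\infty$ function $\sigma$ whose zero set is $E$. Then $\nabla\sigma=0$ on $E$.

The mapping $\Psi=(\Phi,\sigma)$ vanishes exactly on $E$ and is smooth off $E$. Write $\Delta(y)=\operatorname{dist}(y,E)$. On bounded sets,

$$\|\Psi(y)\|\le C\Delta(y),\qquad\|\nabla^2\Psi(y)\|\le C\Delta(y)^{\alpha-1}\quad(y\notin E).$$

Define

$$q(w)=w_1\|w\|\quad(w\in\mathbb R^{l+1}),\qquad u=q\circ\Psi.$$

The function $q$ is $C^1$, positively homogeneous of degree two, and smooth off the origin. Hence $\|\nabla q(w)\|\le C\|w\|$. For $w\ne0$, its Hessian is bounded and satisfies Euler's identity $\nabla^2q(w)w=\nabla q(w)$.

We have $\nabla u=\nabla\Psi^{\mathrm T}\nabla q(\Psi)$. Off $E$, locally uniformly,

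$$\nabla^2u=\nabla\Psi^{\mathrm T}\nabla^2q(\Psi)\nabla\Psi+\sum_\nu\partial_\nu q(\Psi)\nabla^2\Psi_\nu=\nabla\Psi^{\mathrm T}\nabla^2q(\Psi)\nabla\Psi+O(\Delta^\alpha).$$

Thus $\nabla u$ is continuous, vanishes on $E$, and has a derivative off $E$ that is bounded on bounded sets. It is therefore locally Lipschitz.

By Euler's identity, the left side of (13) equals

$$\nabla\Psi(y)^{\mathrm T}\nabla^2q(\Psi(y))\big[\nabla\Psi(y)(y-x)-\Psi(y)\big]+O\big(\Delta(y)^\alpha\|y-x\|\big).$$

The bracket is $O(\|y-x\|^\rho)$, since $\Psi$ is $C^{1,\alpha}$ and $\Psi(x)=0$. Also $\Delta(y)\le\|y-x\|$. This proves (13).

Put $N=\nabla\Phi(x)$. The directional derivative of $\nabla u$ at $x$ is

$$H(h)=N^{\mathrm T}\zeta(Nh),\qquad \zeta(z)=\|z\|e_1+\frac{z_1z}{\|z\|}\quad(z\in\mathbb R^l\setminus\{0\}),\qquad\zeta(0)=0.$$

Clearly $\ker N\subset L_{\nabla u}(x)$. If $v\in L_{\nabla u}(x)$, then $H(-v)=-H(v)$. But $H$ is even, so $H(v)=0$. Since $N^{\mathrm T}$ is injective and $\zeta_1(z)\ge\|z\|$, it follows that $Nv=0$. □

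**Theorem 4.3.** *Let $D\subset\mathbb R^n$ be open and $\rho=1+\alpha\in(1,2]$. For a family of subspaces $L(x)$, $x\in D$, the following are equivalent.*

(a) *$L=L_F$ for some mapping $F$ that is C-differentiable in $D$ with degree $\rho$.*

(b) *$L$ is $\alpha$-stratified.*

(c) *For every $\varepsilon\in(0,1)$ there is a function $f$ on $\mathbb R^n$, with Lipschitz gradient $g$, that is second order C-differentiable in $D$ with operator $\partial g$ and degree $\rho$, and satisfies*

$$L_g=L\ \text{ on }D,\qquad\|V-I\|\le\varepsilon\quad(V\in\partial g(x),\ x\in\mathbb R^n).$$

**Proof.** Statement (c) implies (a). We prove the other two implications.

*(a) implies (b).* Let $A$ be a patch, let $x_0\in A$, and suppose that $\dim L(x_0)=k<n$. By Lemma 3.2(iii), we can select $n-k$ rows from the matrices $W_\psi(x_0)-W(x_0)$ that are linearly independent. For $x\in A$, use the same densities and the same row indices to form an $(n-k)\times n$ matrix $N(x)$.

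By Lemma 3.2, $N$ is $\alpha$-Hölder on $A$, and $L(x)\subset\ker N(x)$. Subtracting two instances of (11) gives

$$\|N(x)(x'-x)\|\le C\|x'-x\|^\rho\qquad(x,x'\in A).$$

Hence Theorem 2.1 applies to the polynomials $N(x)(y-x)$. It yields $\Phi\in C^{1,\alpha}(\mathbb R^n;\mathbb R^{n-k})$ with $\Phi=0$ and $\nabla\Phi=N$ on $A$.

On a small open ball $U$ about $x_0$, the derivative $\nabla\Phi$ has rank $n-k$. So $\Gamma=U\cap\Phi^{-1}(0)$ is a $k$-dimensional $C^{1,\alpha}$ submanifold containing $A\cap U$. Its tangent space at $x\in A\cap U$ contains $L(x)$, and equals $L(x)$ whenever $\dim L(x)=k$.

In particular, $\dim L$ is upper semicontinuous on $A$. Each set $\{x\in A:\dim L(x)=k\}$ is therefore locally compact. For $k<n$, we have just shown that each of its points has a compact relative neighborhood of the kind required in Definition 4.1. Countably many of these neighborhoods cover the set. For $k=n$, the set is compact and we take $\Gamma=\mathbb R^n$. Doing this for countably many patches proves (b).

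*(b) implies (c).* Subdivide the sets $E_i$, and multiply local defining mappings by cutoff functions. We may then assume that, whenever $k_i<n$, Lemma 4.2 applies to $E_i$ with a mapping $\Phi_i$ satisfying $\ker\nabla\Phi_i=L$ on $E_i$. Let $u_i$ be the resulting function. Such an $E_i$ has measure zero. When $k_i=n$, put $u_i=0$.

Let $Z_i=E_1\cup\dots\cup E_{i-1}$. Choose $\chi_i\in C_c^\infty(\mathbb R^n)$ that is positive on $E_i\setminus Z_i$ and vanishes with all its derivatives on $Z_i$. Put $b_i=\chi_iu_i$. This function has a Lipschitz gradient and is smooth off $E_i$. By the product rule there is $K_i>0$ such that

$$|b_i(y)|+\|\nabla b_i(y)\|+\|\nabla^2b_i(y)\|\le K_i\min\{1,\operatorname{dist}(y,Z_i)^2\} \tag{14}$$

almost everywhere. The distance to the empty set is taken to be $+\infty$.

Choose $c_i>0$ with $\sum_ic_iK_i\le\varepsilon$, and define

$$f(y)=\tfrac12\|y\|^2+\sum_ic_ib_i(y).$$

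The series and its gradient converge uniformly, and $g-\mathrm{id}$ is $\varepsilon$-Lipschitz. This gives the bound on $\partial g$.

Fix $x\in D$, and let $i$ be the first index with $x\in E_i$. Decompose

$$f=p+c_ib_i+r,\qquad p=\tfrac12\|\cdot\|^2+\sum_{\nu<i}c_\nu b_\nu,\qquad r=\sum_{\nu>i}c_\nu b_\nu.$$

We examine the three terms at $x$.

The function $p$ is $C^\infty$ near $x$. Thus $\nabla p$ satisfies (4) and has a linear directional derivative.

We have $x\in Z_\nu$ for all $\nu>i$. By (14), both $\|\nabla r(y)\|$ and $\|\nabla^2r(y)\|$ are at most $\varepsilon\|y-x\|^2$, the latter almost everywhere. Thus $\nabla r$ satisfies (4) and has derivative zero at $x$.

If $k_i=n$, the middle term vanishes. Otherwise $u_i(y)=O(\|y-x\|^2)$ and $\nabla u_i(y)=O(\|y-x\|)$. For $y\notin E_i$ near $x$, the product rule then gives

$$\nabla^2b_i(y)(y-x)-\nabla b_i(y)=\chi_i(y)\big[\nabla^2u_i(y)(y-x)-\nabla u_i(y)\big]+O(\|y-x\|^2).$$

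By (13), $\nabla b_i$ satisfies (4). Its directional derivative at $x$ is $\chi_i(x)(\nabla u_i)'(x;\cdot)$, and $\chi_i(x)>0$.

Consequently $g$ satisfies (4) almost everywhere near $x$, and Lemma 2.2 gives (3) with $T=\partial g$. Finally, adding a linear map to a directional derivative does not change the subspace in Definition 2.4. Hence $L_g(x)=\ker\nabla\Phi_i(x)=L(x)$ if $k_i<n$, and $L_g(x)=\mathbb R^n=L(x)$ if $k_i=n$. □

**Corollary 4.4.** *Let $\rho=1+\alpha\in(1,2]$, $0\le k<n$ and $S\subset D$. The following are equivalent.*

(a) *$S=\{x\in D:\dim L_F(x)\le k\}$ for some $F$ that is C-differentiable in $D$ with degree $\rho$.*

(b) *$S$ is both $F_\sigma$ and $G_\delta$, and is covered by countably many $k$-dimensional $C^{1,\alpha}$ submanifolds.*

(c) *There is a uniformly convex function, second order C-differentiable in $D$ with degree $\rho$, whose gradient $g$ is differentiable on $D\setminus S$ and satisfies $\dim L_g=k$ on $S$.*

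*For $k=n-1$, condition (b) describes exactly the nondifferentiability sets of mappings of degree $\rho$.*

**Proof.** Assume (a). By Theorem 4.3, both $S$ and $D\setminus S$ are countable unions of the compact sets $E_i$. Those contained in $S$ lie in manifolds of dimension at most $k$. Each such manifold is covered by countably many $k$-dimensional ones. This proves (b).

Assume (b). Write $D$ as a countable union of compact sets $E_i$, each of which is either disjoint from $S$ or contained in $S\cap\Gamma_i$ for one of the given manifolds $\Gamma_i$. In the first case put $\Gamma_i=\mathbb R^n$.

Define $L(x)$ to be the tangent space of $\Gamma_i$ at $x$, where $i$ is the first index with $x\in E_i$. Each set $E_i\setminus(E_1\cup\dots\cup E_{i-1})$ is a countable union of compact sets, so $L$ is $\alpha$-stratified. Theorem 4.3 gives (c), which implies (a). □

**Remark 3.** For $n=1$, the possible nondifferentiability sets are precisely the countable $G_\delta$ sets. One example is the set of midpoints of the bounded gaps of a Cantor set of positive measure. Hence the dense open set in Theorem 3.3 need not have full measure. The same example shows that the sets $E_i$ in Definition 4.1 cannot in general be replaced by manifolds.

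The pieces also satisfy an estimate of Verdier's type [18] at almost every point, with respect to the measure of their own dimension. We do not claim it at every point.

**Proposition 4.5.** *Let $F$ be C-differentiable in $D$ with operator $T$ and degree $\rho=1+\alpha\in(1,2]$, and let $1\le k\le n$. For $\mathcal H^k$-almost every $x$ with $\dim L_F(x)=k$, there are $C,\delta>0$ such that*

$$\|Vv-F'(x;v)\|\le C\|y-x\|^\alpha\|v\|\qquad(y\in B(x,\delta),\ V\in T(y),\ v\in L_F(x)).$$

**Proof.** Let $E\subset\Gamma$ be a $k$-dimensional piece from the proof that (a) implies (b) in Theorem 4.3. It lies in a patch. It suffices to consider a density point $x$ of $E$ in $\Gamma$.

Near $x$, write $\Gamma$ as $\{x+v+\gamma(v):v\in L_F(x)\}$, where $\gamma(v)=O(\|v\|^\rho)$. Let $e_1,\dots,e_k$ be an orthonormal basis of $L_F(x)$. By density, for all small $s>0$ there are $v_\nu(s)\in L_F(x)$ such that $x+v_\nu+\gamma(v_\nu)\in E$ and $v_\nu(s)/s\to e_\nu$ as $s\downarrow0$.

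Let $\|y-x\|\le s$ and $V\in T(y)$. Applying (7) and (11) with $d=v_\nu+\gamma(v_\nu)$ gives $\|(V-W(x))v_\nu\|\le Cs^\rho$. Hence $V-W(x)$ has norm $O(s^\alpha)$ on $L_F(x)$. Take $s=\|y-x\|$, or let $s\downarrow0$ if $y=x$, and use Lemma 3.2(iii). □

## 5. Consequences for Newton methods and convex problems

Let $f:\mathbb R^n\to\mathbb R$ have a locally Lipschitz gradient $g$. Each point $x$ is stationary for the perturbed function $y\mapsto f(y)-g(x)^{\mathrm T}y$.

Let $y\mapsto V(y)$ be any locally bounded choice of matrices. It need not be measurable or related to $\partial g$. We say that it *has order $\rho$ at $x$* if there is $C$ such that, for every $y$ near $x$, some step $s$ satisfies

$$\|V(y)s+g(y)-g(x)\|\le C\|g(y)-g(x)\|^\rho,\qquad\|y+s-x\|\le C\|y-x\|^\rho. \tag{15}$$

The first inequality is the residual condition of [14, Theorem 4.6], applied to the perturbed function. If $f$ is uniformly convex and of degree $\rho$, then every selection of $\partial g$ has order $\rho$ at every point, with exact Newton steps.

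At a single solution, the necessity of an estimate like (3) is known from Kummer's theory (see [8]). Our results turn it into classical smoothness.

**Theorem 5.1.** *Let $f$ and $V(\cdot)$ be as above, let $\rho=1+\alpha\in(1,2]$, and let $P$ be the set of points at which $V(\cdot)$ has order $\rho$.*

(i) *If $P=\mathbb R^n$, then $f$ is a selection of countably many $C^{2,\alpha}$ functions, and $L_g$ is $\alpha$-stratified.*

(ii) *In general, $P$ is contained in the union of a meagre set and an open set on which $f$ is locally $C^{2,\alpha}$.*

**Proof.** We have

$$g(y)-g(x)-V(y)(y-x)=[V(y)s+g(y)-g(x)]-V(y)(y+s-x).$$

For $x\in P$, the right side is $O(\|y-x\|^\rho)$ by (15). Let $T$ be the operator whose graph is the closure of the graph of $V(\cdot)$. It is upper semicontinuous with nonempty compact values. By continuity of $g$, estimate (3) holds for $T$ at every $x\in P$. Theorems 3.3 and 4.3 give (i).

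For (ii), define the sets $A_j$ by (6) with $F=g$. They are closed and cover $P$, and the union of their boundaries is meagre. On the open set $U=\bigcup_j\operatorname{int}A_j$, the mapping $g$ is C-differentiable with degree $\rho$. By Theorem 3.3, $f$ is locally $C^{2,\alpha}$ on a dense open subset of $U$. The rest of $U$ is nowhere dense. □

For the primitive of (12), therefore, no locally bounded choice of matrices has an order greater than one outside a meagre set of solutions.

Our last result concerns active manifolds. Generic linear perturbations of semialgebraic problems exhibit quadratic growth, strict complementarity and an identifiable manifold [2,5]. For convex problems, degree $\rho>1$ of the proximal mapping can replace semialgebraicity, with genericity understood in the topological sense. The passage from constant rank to an active manifold follows [9]. We write $\varphi^*$ for the convex conjugate of $\varphi$.

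**Theorem 5.2.** *Let $\varphi$ be a closed proper convex function on $\mathbb R^n$ whose proximal mapping is C-differentiable in $\mathbb R^n$ with degree $\rho=1+\alpha\in(1,2]$. Then the following hold for all $p$ in a dense open subset of $\operatorname{int}\operatorname{dom}\varphi^*$.*

(i) *The function $y\mapsto\varphi(y)-p^{\mathrm T}y$ has a unique minimizer $x(p)$ and grows quadratically near it. The mapping $x(\cdot)$ is $C^{1,\alpha}$ near $p$.*

(ii) *The vector $p$ lies in the relative interior of $\partial\varphi(x(p))$.*

(iii) *There is a $C^{1,\alpha}$ submanifold $\Gamma\ni x(p)$ on which $\varphi$ is $C^{1,\alpha}$, such that $x(\cdot)$ is a submersion from a neighborhood of $p$ onto $\Gamma$. Whenever $p_\nu\in\partial\varphi(x_\nu)$ and $p_\nu\to p$, we have $x_\nu\in\Gamma$ for large $\nu$.*

**Proof.** The mapping $Q=\mathrm{id}-\operatorname{prox}_\varphi$ is Lipschitz and has degree $\rho$. Its fibres $Q^{-1}(p)=p+\partial\varphi^*(p)$ are convex, and they are nonempty for $p\in\operatorname{int}\operatorname{dom}\varphi^*$. The set $\partial\varphi^*(p)$ is the set of minimizers in (i).

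Let $Y$ consist of the points $z$ at which $\partial Q(z)$ is not a single nonsingular matrix. Proposition 2.3, applied with $T=\partial Q$, shows that $\det\nabla Q=0$ almost everywhere on $Y$. By the area formula, $Q(Y)$ has measure zero.

Take $p\in\operatorname{int}\operatorname{dom}\varphi^*\setminus Q(Y)$ and $z\in Q^{-1}(p)$. By Clarke's inverse function theorem [3, Theorem 7.1.1], $Q$ maps an open neighborhood $O$ of $z$ homeomorphically onto an open neighborhood $O'$ of $p$. We may shrink $O$ so that all generalized Jacobians on it are nonsingular. The fibres over $O'$ are convex and meet $O$ in one point, so they are singletons.

By Theorem 3.3, $Q$ is locally $C^{1,\alpha}$ on a dense open subset of $O$. Hence $x(p')=Q^{-1}(p')-p'=\nabla\varphi^*(p')$ is locally $C^{1,\alpha}$ on a dense open subset of $O'$. The points $p$ just considered are dense, so $x(\cdot)$ is locally $C^{1,\alpha}$ on a dense open subset of $\operatorname{int}\operatorname{dom}\varphi^*$. On a further dense open subset, the rank of $\nabla x(\cdot)$ is locally constant. Fix $p$ in this last set.

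Since $\nabla\varphi^*$ is Lipschitz near $p$, there is $K>0$ such that

$$\varphi^*(p+v)\le\varphi^*(p)+x(p)^{\mathrm T}v+\tfrac K2\|v\|^2$$

for small $v$. Fenchel's inequality with $v=(y-x(p))/K$ gives quadratic growth for $y$ near $x(p)$. This proves (i).

By the constant rank theorem, $x(\cdot)$ is a submersion from a neighborhood of $p$ onto a $C^{1,\alpha}$ submanifold $\Gamma$. Its fibre through $p$ coincides near $p$ with $\partial\varphi(x(p))$. This convex set is thus a manifold without boundary near $p$, which proves (ii).

Compose the identity $\varphi(x(p'))=p'^{\mathrm T}x(p')-\varphi^*(p')$ with a local $C^{1,\alpha}$ section of the submersion. It follows that $\varphi$ is $C^{1,\alpha}$ on $\Gamma$. Finally, if $p_\nu\in\partial\varphi(x_\nu)$ and $p_\nu$ is close to $p$, then $x_\nu=x(p_\nu)\in\Gamma$. □
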